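# Sparse polynomial interpolation on jittered Chebyshev grids

Claude

*Autonomous unpublished manuscript*

A polynomial of degree at most $2N-1$ with $M$ terms in the Chebyshev basis is determined by its values at the first $2M$ nodes of the Chebyshev grid $\cos\frac{k\pi}{2N-1}$. We ask how many samples are required if each angle may be displaced by up to a fixed fraction $\tau\in(0,\frac12)$ of the step size. The nodes are known, the data are exact, and uniqueness is required for every such displacement. For degrees at most $\gamma(2N-1)$ with fixed $\gamma\in(0,1)$, the answer is
$$\max\Big\{2,\frac1{1-\gamma}\Big\}\,M+\mathcal O\big((M\log M)^{2/3}\big)$$
as $M\to\infty$, uniformly for $N\ge M^{4/3}$. The leading term does not depend on $\tau$. For $\gamma\ge\frac12$ it is half of the bound given by the classical zero estimate for exponential sums. The same law holds in every Gegenbauer basis with fixed positive parameter, in particular for Legendre polynomials and Chebyshev polynomials of second kind.

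*Key words and phrases*: Sparse interpolation, Chebyshev basis, Gegenbauer basis, jittered sampling, Prony problem, zeros of exponential sums, subharmonic function.

AMS *Subject Classifications*: 65D05, 41A05, 30D15, 94A20.

## 1 Introduction

A polynomial with few terms in a given basis can be identified from far fewer samples than its degree suggests. For random nodes this is a result of compressive sensing [14]. Deterministic methods of Prony type need only two samples per term. In the basis of the Chebyshev polynomials $T_n(\cos\theta):=\cos(n\theta)$, the *Chebyshev-1 basis*, such methods were given by Lakshman and Saunders [7] for nodes in $[1,\infty)$ and by Potts and Tasche [13] for nodes in $[-1,1]$.

We call a polynomial *$M$-sparse* in a basis if at most $M$ of its coefficients are nonzero. Let
$$\delta:=\frac{\pi}{2N-1}.$$
By [13, Lemma 2.2 and Theorem 2.6], the samples at $\cos(k\delta)$ $(k=0,\ldots,2M-1)$ determine an $M$-sparse polynomial of degree at most $2N-1$ in the Chebyshev-1 basis. The proof factorizes a Toeplitz-plus-Hankel matrix, and this requires exactly equispaced angles. In this paper we determine the price of giving up that exactness.

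Let $0<\tau<\frac12$ and $0<\gamma<1$. A *$\tau$-jittered Chebyshev grid* is a sequence
$$x_k:=\cos(\omega_k\delta),\qquad \omega_k\in\mathbb R,\quad |\omega_k-k|\le\tau\quad(k=0,1,\ldots).\tag{1.1}$$
Let $K(M,N,\gamma,\tau)$ be the least integer $K$ with the following property: for every grid (1.1), two $M$-sparse polynomials of degree at most $\gamma(2N-1)$ which agree at $x_0,\ldots,x_{K-1}$ are equal. Theorem 4.2 shows that, for fixed $\gamma$ and $\tau$,
$$K(M,N,\gamma,\tau)=\max\Big\{2,\frac1{1-\gamma}\Big\}\,M+\mathcal O\big((M\log M)^{2/3}\big)\qquad(M\to\infty,\ N\ge M^{4/3}).\tag{1.2}$$
Thus jitter is asymptotically free in the lower half of the degree range. In the upper half, an arbitrarily small fixed jitter raises the number of samples from $2M$ to about $M/(1-\gamma)$, and a larger jitter does no further harm to the leading term. These are statements on uniqueness for exact data. We do not give a fast recovery algorithm.

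The closest earlier bound known to us comes from counting zeros. By Pólya and Szegő [12, Part III, No. 206.2], a nonzero sum of $n$ exponentials $\mathrm e^{\mathrm it\omega}$ with $t\in[-\gamma\pi,\gamma\pi]$ has at most $n-1+\gamma|I|$ zeros in a real interval $I$ (see also [16]). With $n=4M$ this gives
$$K(M,N,\gamma,\tau)\le\frac{2M}{1-\gamma}+\mathcal O(1).\tag{1.3}$$
The leading constant in (1.2) is smaller for every $\gamma\in(0,1)$.

Uniqueness and robustness for Prony systems with nonuniform samples were studied by Batenkov, Sarig, and Yomdin [1]. Xu and Zhou [17] showed that almost every set of $2M$ nodes suffices, so the grids which force (1.2) are exceptional. For a general orthogonal basis, discrete Sturm theory gives uniqueness at the $2M$ largest zeros of an orthogonal polynomial of higher degree (see [5, Corollary 1.12]), again for exactly placed nodes. Sparse Legendre expansions were recovered from derivative values in [11].

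Our main tool is a weighted estimate for the growth of a sparse trigonometric sum off the real axis, with a weight adapted to the frequencies. For other growth estimates of such sums we refer to [4, 18]. Two ideas are borrowed. Interpolation by solving a $\bar\partial$-equation with a singular weight is a standard method (see [6, 3]). The subharmonic functions of Lemma 2.1 are modelled on the potentials of polynomials with positive coefficients and on the extremal case of Obrechkoff's inequality for their zeros (see [2]).

The paper is organized as follows. Section 2 contains the growth estimate. In Section 3 we derive the upper bound in (1.2), which holds for all $N$. The matching lower bound is proved in Section 4. In Section 5 we transfer both bounds to Gegenbauer bases. Section 6 gives some examples.

Throughout, we write $w=\omega+\mathrm i\eta$ and $z=x+\mathrm iy$ for complex variables, $\mathrm dA$ for area measure, and $|I|$ for the length of a closed interval $I$. The letters $C$ and $c$ denote positive constants which may change from line to line. These constants and those implied by $\mathcal O$ may depend on fixed parameters such as $\gamma$ and $\tau$. They never depend on the sparsity, on $N$, or on the frequencies, coefficients, and nodes.

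## 2 Growth of sparse trigonometric sums

Fix $\gamma\in(0,1)$. We consider sums
$$f(w)=\sum_{j=1}^m\big(\alpha_j\,\mathrm e^{\mathrm it_jw}+\beta_j\,\mathrm e^{-\mathrm it_jw}\big),\qquad 0\le t_j\le\gamma\pi,\quad \alpha_j,\beta_j\in\mathbb C.\tag{2.1}$$
Zero coefficients and repeated frequencies are allowed. To a frequency $t\in[0,\pi)$ we assign the *cost*
$$\kappa(t):=\max\Big\{1,\frac{\pi}{2(\pi-t)}\Big\}.$$
The cost arises as the slope bound in the following construction, with $Y$ close to $\pi$.

**Lemma 2.1** *Let $0\le t<Y\le\pi$ and $a:=\max\{\frac\pi Y,\frac{\pi}{2(Y-t)}\}$. There exist a smooth, even, convex function $b$ on $\mathbb R$ with $|b'|\le a$ and a subharmonic function $u$ on $\mathbb C$ such that*

(i) *$u(z)\le b(x)$, with equality for $|y|\ge Y$,*

(ii) *$b(x)-u(z)\le 4/(\mathrm e^{|x|}-1)$ for $x\ne0$,*

(iii) *$u(z)\le\log|z\mp\mathrm it|+\mathcal O(1)$ as $z\to\pm\mathrm it$.*

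*Proof.* 1. Let $t\le Y/2$, so that $a=\pi/Y$ and $\cos(at)\ge0$. Put
$$b(x):=\log\big(\cosh(ax)+\cos(at)\big),\qquad u(z):=\log|\cosh(az)-\cos(at)|\quad(|y|\le Y),$$
and $u(z):=b(x)$ elsewhere. The function $b$ is convex, being the logarithm of a sum of exponentials with nonnegative coefficients. From $|\cosh(az)|\le\cosh(ax)$ we get $u\le b$, with equality on the lines $|y|=Y$. Moreover,
$$|\cosh(az)-\cos(at)|=2\,\Big|\sinh\frac{a(z-\mathrm it)}2\,\sinh\frac{a(z+\mathrm it)}2\Big|\ge\cosh(ax)-1.$$
Hence $b-u\le2\log\coth(a|x|/2)$.

2. Let $t>Y/2$, so that $a=\frac{\pi}{2(Y-t)}$. Put
$$b(x):=\log\cosh(ax),\qquad u(z):=\log\big|\sinh\big(a(x+\mathrm i|y|-\mathrm it)\big)\big|\quad(2t-Y\le|y|\le Y),$$
and $u(z):=b(x)$ elsewhere. Since $|\sinh(p+\mathrm iq)|^2=\cosh^2p-\cos^2q$, we have $u\le b$, with equality on the boundary lines of the two strips. Also $b-u\le\log\coth(a|x|)$.

3. In both cases, the expression for $u$ inside a strip extends smoothly across the boundary lines, stays below $b$, and touches $b$ on these lines. Thus $u$ is continuously differentiable across them. It is subharmonic inside and outside the strips, so its distributional Laplacian is nonnegative on $\mathbb C$. Property (ii) follows from $a\ge1$ and $\coth(|x|/2)=1+2/(\mathrm e^{|x|}-1)$. The remaining assertions can be read off from the formulas. ■

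We use the following theorem of Hörmander. For smooth $\varphi$ it is contained in [6, Lemma 4.4.1]. The general case follows by taking a decreasing sequence of mollifications of $\varphi$ and a weak limit of the solutions, as in the proof of [6, Theorem 4.4.2].

**Theorem 2.2** *Let $\varphi\not\equiv-\infty$ be subharmonic on $\mathbb C$, and let $\psi$ be smooth with $\Delta\psi>0$. For every smooth, compactly supported $G$ for which the right-hand side below is finite, there is a solution of $\bar\partial v=G$ with*
$$\int_{\mathbb C}|v|^2\,\mathrm e^{-\varphi-\psi}\,\mathrm dA\le8\int_{\mathbb C}\frac{|G|^2}{\Delta\psi}\,\mathrm e^{-\varphi-\psi}\,\mathrm dA.$$

Now we bound a sum (2.1) in the whole plane by its values on one interval.

**Lemma 2.3** *Let $m\ge4$, $\frac1m\le\varepsilon\le\frac{1-\gamma}4$, and $\mu:=\frac{\varepsilon m}{6\log m}$. For given $t_1,\ldots,t_m\in[0,\gamma\pi]$ there exist a number*
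$$0<L\le\sum_{j=1}^m\kappa(t_j)+C\varepsilon m\tag{2.2}$$
*and an even convex function $\Phi$ on $\mathbb R$ with Lipschitz constant at most $2\log m$ and*
$$\Phi(\omega+\xi)+\Phi(\omega-\xi)\le2\Phi(\omega)+\xi^2/\mu\qquad(\omega,\xi\in\mathbb R),\tag{2.3}$$
*such that every sum* (2.1) *with these frequencies satisfies*
$$|f(w)|\le Cm^3\,\|f\|\,\mathrm e^{\Phi(\omega)+\pi(1-\varepsilon)|\eta|}\quad(w\in\mathbb C),\qquad\|f\|:=\max_{s\in[-L,L]}|f(s)|\,\mathrm e^{-\Phi(s)}.\tag{2.4}$$

*Proof.* 1. Put $Y:=\pi(1-2\varepsilon)>\gamma\pi$ and $X:=2\log m$. Let $a_j,b_j,u_j$ be given by Lemma 2.1 for $t=t_j$, and set
$$b_0(x):=\varepsilon m\sqrt{x^2+X^2},\qquad B:=\sum_{j=0}^mb_j,\qquad U:=b_0+\sum_{j=1}^mu_j,\qquad L:=\varepsilon m+\sum_{j=1}^ma_j.$$
Since $a_j\le\kappa(t_j)\,(1-\frac{2\varepsilon}{1-\gamma})^{-1}$, we obtain (2.2). We also have $|B'|\le L$ on $\mathbb R$ and $B''\ge b_0''\ge\mu$ on $[-X,X]$. Define
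$$\Phi(\omega):=\max_{|x|\le X}\big(\omega x-B(x)\big).$$
This function is even, convex, and $X$-Lipschitz. If the maximum is attained at $x_0$, then strong concavity gives
$$\omega x-B(x)\le\Phi(\omega)-\tfrac\mu2(x-x_0)^2\qquad(|x|\le X).$$
Hence $\Phi(\omega+\xi)\le\Phi(\omega)+\xi x_0+\frac{\xi^2}{2\mu}$, which implies (2.3).

2. Choose a smooth function $0\le\chi\le1$ with $|\bar\partial\chi|\le C/\varepsilon$ which equals $1$ for $|x|\le X-1$, $|y|\le Y$, and which is supported in the rectangle
$$\mathcal R:=\{z:\ |x|\le X,\ |y|\le\pi(1-\varepsilon)\}.$$
Since $X-1\ge\log(m+1)$, Lemma 2.1 (i) and (ii) give $B-U\le4$ on the support of $\bar\partial\chi$.

Fix $w\in\mathbb C$. Apply Theorem 2.2 with $G(z)=\mathrm e^{wz}\,\bar\partial\chi(z)$, $\varphi=2\sum_{j=1}^mu_j$, and $\psi=2b_0$. The solution satisfies
$$\int_{\mathbb C}|v|^2\,\mathrm e^{-2U}\,\mathrm dA\le\frac{C}{\varepsilon^2\mu}\int_{\mathcal R}|\mathrm e^{wz}|^2\,\mathrm e^{-2B}\,\mathrm dA.$$
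Near $\pm\mathrm it_j$ the function $v$ is holomorphic, while $\mathrm e^{-2U}$ is not integrable by Lemma 2.1 (iii). Therefore $v(\pm\mathrm it_j)=0$. The function $g(z):=\chi(z)\,\mathrm e^{wz}-v(z)$ is entire, and
$$g(\pm\mathrm it_j)=\mathrm e^{\pm\mathrm it_jw}\qquad(j=1,\ldots,m).\tag{2.5}$$
On $\mathcal R$ we have $|\mathrm e^{wz}|\,\mathrm e^{-B(x)}\le\mathrm e^{\Phi(\omega)+\pi(1-\varepsilon)|\eta|}$. Further, $U\le B$, $\varepsilon^{-2}\mu^{-1}\le6m^2\log m$, and $\mathcal R$ has area at most $8\pi\log m$. Thus
$$\|g\|_B:=\Big(\int_{\mathbb C}|g|^2\,\mathrm e^{-2B}\,\mathrm dA\Big)^{1/2}\le Cm^2\,\mathrm e^{\Phi(\omega)+\pi(1-\varepsilon)|\eta|}.\tag{2.6}$$

3. By (2.6) and the mean value inequality, $\int_{\mathbb R}|g(x+\mathrm iy)|^2\,\mathrm dy$ is locally bounded in $x$. By the Paley–Wiener theorem for strips [10, Theorem I], such an entire function has the form
$$g(z)=\int_{\mathbb R}\nu(s)\,\mathrm e^{sz}\,\mathrm ds,$$
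where $\nu(s)\,\mathrm e^{sx}$ is square integrable for every $x$. Plancherel's theorem gives
$$\|g\|_B^2=2\pi\int_{\mathbb R}|\nu(s)|^2\,W(s)\,\mathrm ds,\qquad W(s):=\int_{\mathbb R}\mathrm e^{2sx-2B(x)}\,\mathrm dx.$$
For $|s|>L$ we have $W(s)=\infty$, so $\nu$ vanishes there almost everywhere. For $|s|\le L$, the exponent $2sx-2B(x)$ is $4L$-Lipschitz in $x$ and takes the value $2\Phi(s)$. Hence $W(s)\ge\mathrm e^{2\Phi(s)}/(2L)$.

By (2.5) and the Cauchy–Schwarz inequality,
$$|f(w)|=\Big|\int_{-L}^Lf(s)\,\nu(s)\,\mathrm ds\Big|\le\|f\|\,\sqrt{2L}\,\Big(\int_{-L}^L|\nu|^2\,\mathrm e^{2\Phi}\,\mathrm ds\Big)^{1/2}\le L\,\|f\|\,\|g\|_B.$$
Since $L\le Cm$, the estimate (2.4) follows from (2.6). ■

## 3 Interpolation on a jittered Chebyshev grid

One zero per unit length forces growth at rate $\pi$ in the imaginary direction, whereas (2.4) permits only the rate $\pi(1-\varepsilon)$. We formulate this conflict so that it can be used again in Section 5.

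**Lemma 3.1** *Fix $p,\sigma\ge0$, and define $\varepsilon$ by $\varepsilon^3m=2(p+\sigma+3)\log^2m$. Let $m\ge m_0(\gamma,p,\sigma)$, let $L$ and $\Phi$ be as in Lemma 2.3, and put $R:=L+\varepsilon m$. Assume that an entire function $F$ satisfies*
$$|F(w)|\le m^p\,\mathrm e^{\Phi(\omega)+\pi(1-\varepsilon)|\eta|}\qquad(|w|\le R),$$
*and that $|F(w_0)|\ge\mathrm e^{\Phi(\operatorname{Re}w_0)}$ at some point $w_0$ within distance $1$ of $[-L,L]$. Then some interval $I\subset[-R,R]$ contains fewer than $|I|-\sigma$ zeros of $F$.*

*Proof.* Assume the contrary, and put $r:=4\varepsilon\mu$. For large $m$ we have $1\le r\le\varepsilon m-1$, so the disc $|w-w_0|\le r$ lies in $|w|\le R$. For $1\le\rho\le r$, the disc $|w-w_0|\le\rho$ contains a real interval of length $2\rho-2$, and hence at least $2\rho-2-\sigma$ zeros.

On the circle $|w-w_0|=r$, the mean of $|\eta|$ is at most $1+2r/\pi$. By (2.3), the mean of $\Phi(\omega)$ is at most $\Phi(\operatorname{Re}w_0)+r^2/(4\mu)$. Jensen's formula therefore gives
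$$2(r-1)-(\sigma+2)\log r\le p\log m+\frac{r^2}{4\mu}+\pi+2(1-\varepsilon)r.$$
Since $r\le m$, it follows that
$$2\varepsilon r-\frac{r^2}{4\mu}\le(p+\sigma+2)\log m+6.$$
The left-hand side equals $4\varepsilon^2\mu=\frac43(p+\sigma+3)\log m$. This is impossible for large $m$. ■

**Theorem 3.2** *For $0<\gamma<1$ and $\sigma\ge0$ there exist $C$ and $m_0$ with the following property. Let $f$ be a sum* (2.1) *with $m\ge m_0$, and let*
$$R\ge\sum_{j=1}^m\kappa(t_j)+C\,(m\log m)^{2/3}.$$
*If every interval $I\subset[-R,R]$ contains at least $|I|-\sigma$ zeros of $f$, then $f$ vanishes identically.*

*Proof.* Choose $\varepsilon$ as in Lemma 3.1 with $p=4$. Then $\varepsilon m=\mathcal O((m\log m)^{2/3})$, so (2.2) gives $L+\varepsilon m\le R$ for a suitable $C$. If $f\not\equiv0$, then $\|f\|>0$. By (2.4), Lemma 3.1 applies to $F=f/\|f\|$, where $w_0$ is a point at which $\|f\|$ is attained. This contradicts the assumption on the zeros. ■

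**Theorem 3.3** *Let $0<\gamma<1$. There exist $C$ and $M_0$, depending only on $\gamma$, such that in the Chebyshev-1 basis*
$$K(M,N,\gamma,\tau)\le\max\Big\{2,\frac1{1-\gamma}\Big\}\,M+C\,(M\log M)^{2/3}$$
*for all $M\ge M_0$, all $N$, and all $\tau\in(0,\frac12)$.*

*Proof.* Let $h$ be the difference of two $M$-sparse polynomials of degree at most $\gamma(2N-1)$ which agree at $x_0,\ldots,x_{K-1}$. Then $f(w):=h(\cos(\delta w))$ is an even sum (2.1) with $m=2M$. It has a zero within distance $\tau$ of each integer $k$ with $|k|<K$, and these zeros are distinct. Thus each interval $I\subset[1-K,K-1]$ contains at least $|I|-2$ zeros. Since
$$\sum_{j=1}^{2M}\kappa(t_j)\le2M\,\kappa(\gamma\pi)=\max\Big\{2,\frac1{1-\gamma}\Big\}\,M,$$
the assertion follows from Theorem 3.2. ■

**Remark 3.4** The nodes need not stay close to a grid. Let $0\le\omega_0<\omega_1<\ldots$ with $\omega_0\le1$ and $\omega_{k+1}-\omega_k\le1$. Theorem 3.2 with $\sigma=3$ shows that the samples at $\cos(\omega_k\delta)$ determine the polynomial as soon as the last $\omega_k$ exceeds the bound of Theorem 3.3, with a possibly larger $C$ and $M_0$. □

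## 4 Sharpness of the number of samples

We shall modulate an oscillation of frequency about $\gamma(2N-1)$ so that it imitates $\sin((2N-1)\theta)$ on an initial interval. For this we need trigonometric polynomials of low order which imitate a fast sine and cosine, up to a common positive factor. We write
$$S(\theta):=\frac{\sin(\theta/2)}{\theta/2}.$$

**Lemma 4.1** *Let $J\ge4$ be an integer and $0<\ell\le1/J$. There exist real trigonometric polynomials $P$ and $Q$ of order at most $J+2+2\sqrt J\log J$, with $P$ even, $P(0)=0$, and $Q$ odd, and a positive function $E$ such that*
$$\Big|\frac{P(\theta)}{E(\theta)}-\sin\frac{\pi\theta}\ell\Big|+\Big|\frac{Q(\theta)}{E(\theta)}-\cos\frac{\pi\theta}\ell\Big|\le C\varrho\qquad\big(0<\theta\le(J-\sqrt J)\,\ell\big),$$
*where $\varrho:=J^{-1/2}+(J\ell)^2$ and $C$ is absolute.*

*Proof.* 1. Put $s:=\theta/\ell$ and
$$\Pi_0(\theta):=(-1)^J\prod_{j=-J}^J\sin\frac{\theta-j\ell}2,\qquad\Pi_1(\theta):=(-1)^J\prod_{j=1-J}^J\sin\frac{\theta-(j-\frac12)\ell}2.$$
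The reflection formula of the gamma function gives
$$\begin{aligned}\Pi_0&=\tfrac1\pi\,(\ell/2)^{2J+1}\,\Gamma(J+1+s)\,\Gamma(J+1-s)\,S_0\,\sin(\pi s),\\ \Pi_1&=\tfrac1\pi\,(\ell/2)^{2J}\,\Gamma(J+\tfrac12+s)\,\Gamma(J+\tfrac12-s)\,S_1\,\cos(\pi s),\end{aligned}$$
where $S_0$ and $S_1$ are the products of the positive numbers $S(\theta-j\ell)$ and $S(\theta-(j-\frac12)\ell)$, respectively.

The function $-\log S$ is nonnegative and $\mathcal O((J\ell)^2)$ on $[-2J\ell,2J\ell]$, and it is monotone on each side of $0$. Now $\log(S_0/S_1)$ is an alternating sum of its values at consecutive equispaced points. Splitting this sum into two monotone parts gives $S_0/S_1=1+\mathcal O((J\ell)^2)$. Since $\Gamma(q+1)/\Gamma(q+\frac12)=\sqrt q\,(1+\mathcal O(1/q))$ and $J\pm s\ge\sqrt J$, we obtain
$$\frac{\Pi_0}{\sin(\pi s)}=\frac{J\ell}2\sqrt{1-\frac{s^2}{J^2}}\;\frac{\Pi_1}{\cos(\pi s)}\,\big(1+\mathcal O(\varrho)\big).\tag{4.1}$$
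Here both quotients are extended continuously and are positive.

2. Put $v:=\sin^2(\theta/2)/\sin^2(J\ell/2)$. Then
$$1-v=\Big(1-\frac{s^2}{J^2}\Big)\frac{S(J\ell-\theta)\,S(J\ell+\theta)}{S(J\ell)^2}\ge\frac1{2\sqrt J}.$$
Let $A$ be the Taylor polynomial of $\sqrt{1-v}$ of degree $q:=\lceil2\sqrt J\log J\rceil$. The nonconstant Taylor coefficients of $\sqrt{1-v}$ have absolute sum $1$. Hence $|A(v)-\sqrt{1-v}|\le v^q\le1/J$, and therefore
$$\cos(\theta/2)\,A(v)=\sqrt{1-s^2/J^2}\;\big(1+\mathcal O(\varrho)\big).\tag{4.2}$$

3. We set
$$P:=\sin\frac\theta2\;\Pi_0,\qquad Q:=\frac{J\ell}4\,\sin\theta\;A(v)\,\Pi_1,\qquad E:=\frac{J\ell}2\,\sin\frac\theta2\,\sqrt{1-\frac{s^2}{J^2}}\;\frac{\Pi_1}{\cos(\pi s)}.$$
Then $P$ is even of order $J+1$, and $Q$ is odd of order at most $J+1+q$. The estimate follows from (4.1) and (4.2). ■

**Theorem 4.2** *Fix $0<\gamma<1$ and $0<\tau<\frac12$. In the Chebyshev-1 basis,*
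$$K(M,N,\gamma,\tau)=\max\Big\{2,\frac1{1-\gamma}\Big\}\,M+\mathcal O\big((M\log M)^{2/3}\big)$$
*as $M\to\infty$, uniformly for $N\ge M^{4/3}$.*

*Proof.* By Theorem 3.3, only the lower bound remains. A nonzero polynomial with at most $2M$ terms is a difference of two distinct $M$-sparse polynomials of no larger degree. Any $2M-1$ nodes are zeros of a polynomial of degree $2M-1$. Thus $K(M,N,\gamma,\tau)\ge2M$ for large $M$.

For the second lower bound, put
$$n_0:=\lfloor\gamma(2N-1)\rfloor-M+1,\qquad J:=M-\lceil4\sqrt M\log M\rceil,\qquad\ell:=\frac{\pi}{2N-1-n_0}.\tag{4.3}$$
Then $J\ell=\mathcal O(M^{-1/3})$. For large $M$, Lemma 4.1 applies with $\varrho=\mathcal O(M^{-1/2})$, and $P$, $Q$ have order less than $M$. The formula
$$h(\cos\theta):=P(\theta)\cos(n_0\theta)+Q(\theta)\sin(n_0\theta)$$
defines a linear combination of the $2M-1$ polynomials $T_n$ with $|n-n_0|<M$. Its degree is at most $\gamma(2N-1)$, and $h(1)=0$. Since $n_0+\pi/\ell=2N-1$, we have
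$$h(\cos\theta)=E(\theta)\,\big(\sin((2N-1)\theta)+\mathcal O(M^{-1/2})\big)\qquad\big(0<\theta\le(J-\sqrt J)\,\ell\big).$$

For large $M$, the error term is smaller than $\sin(\pi\tau)$. Hence $h(\cos\theta)$ has opposite signs at $\theta=(k\pm\tau)\delta$ for every integer $k\ge1$ with $k+\tau\le(J-\sqrt J)\,\ell/\delta$. The resulting zeros, together with $x_0=1$, form the beginning of a grid (1.1). Finally,
$$\frac{(J-\sqrt J)\,\ell}\delta\ge\frac{J-\sqrt J}{1-\gamma+\frac M{2N-1}}=\frac M{1-\gamma}-\mathcal O\Big(\sqrt M\log M+\frac{M^2}N\Big),\tag{4.4}$$
and $M^2/N\le M^{2/3}$. ■

## 5 Jittered interpolation in Gegenbauer bases

Fix $\lambda>0$, and let $C_n^\lambda$ denote the Gegenbauer polynomials. The values $\lambda=\frac12$ and $\lambda=1$ give the Legendre basis and the Chebyshev-2 basis. We pass to cosine sums by the Dirichlet–Mehler formula [9, (18.10.1)],
$$\frac{C_n^\lambda(\cos\theta)}{C_n^\lambda(1)}=c_\lambda\,(\sin\theta)^{1-2\lambda}\int_0^\theta\cos\big((n+\lambda)\phi\big)\,(\cos\phi-\cos\theta)^{\lambda-1}\,\mathrm d\phi\qquad(0<\theta<\pi),\tag{5.1}$$
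where $c_\lambda>0$. With a polynomial $h=\sum_jc_j\,C_{n_j}^\lambda/C_{n_j}^\lambda(1)$ we associate
$$F(w):=h(\cos(\delta w)),\qquad f(w):=\sum_jc_j\cos\big((n_j+\lambda)\,\delta w\big).\tag{5.2}$$

**Lemma 5.1** *Let $l:=\lfloor\lambda\rfloor+1$. With a constant $C$ depending only on $\lambda$, we have*
$$|F(w)|\le C\max_{0\le s\le1}|f(sw)|\qquad(|w|\le1/\delta),\tag{5.3}$$
$$|f(\omega)|\le C\,(1+\omega)^l\max\big\{|F(w)|:\ \operatorname{dist}(w,[0,\omega])\le1\big\}\qquad(0\le\omega\le1/\delta).\tag{5.4}$$

*Proof.* 1. Write $\theta=\delta w$. The substitution $\phi=s\theta$ in (5.1) gives
$$F(w)=c\,\Big(\frac\theta{\sin\theta}\Big)^{2\lambda-1}\int_0^1f(sw)\,(1-s^2)^{\lambda-1}\,\big(S((1-s)\theta)\,S((1+s)\theta)\big)^{\lambda-1}\,\mathrm ds.$$
The factors containing $\theta$ are holomorphic and bounded for $|\theta|\le1$, uniformly in $s$. The identity therefore extends to this disc, and (5.3) follows.

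2. Put $\zeta:=1-\cos\theta$. The functions $\tilde f(\zeta):=(2-\zeta)^{-1/2}f(w)$ and $\tilde F(\zeta):=(2-\zeta)^{\lambda-1/2}F(w)$ are holomorphic for $|\zeta|<2$, and (5.1) becomes
$$\tilde F(\zeta)=c_\lambda\int_0^1\tilde f(s\zeta)\,s^{-1/2}(1-s)^{\lambda-1}\,\mathrm ds.$$
Up to a constant, this multiplies the $k$th Taylor coefficient by $\Gamma(k+\frac12)/\Gamma(k+\frac12+\lambda)$. Comparing coefficients, we obtain the inversion formula
$$\tilde f(\zeta)=c\int_0^1(\mathcal D\tilde F)(s\zeta)\,s^{\lambda-1/2}(1-s)^{l-\lambda-1}\,\mathrm ds,\qquad\mathcal D:=\prod_{i=0}^{l-1}\Big(\zeta\frac{\mathrm d}{\mathrm d\zeta}+i+\frac12\Big).$$
Now $\zeta\frac{\mathrm d}{\mathrm d\zeta}=\delta^{-1}\tan(\delta w/2)\frac{\mathrm d}{\mathrm dw}$. Thus for $w\in[0,\omega]$, the function $\mathcal D\tilde F$ is a combination of $F,F',\ldots,F^{(l)}$ with coefficients $\mathcal O((1+\omega)^l)$. Cauchy's estimates on discs of radius $1$ give (5.4). ■

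**Theorem 5.2** *Fix $\lambda>0$, $0<\gamma<1$, and $0<\tau<\frac12$. Then* (1.2) *holds also when sparsity is taken in the basis $(C_n^\lambda)_{n\ge0}$.*

*Proof.* 1. For the upper bound, let $h\ne0$ have at most $m=2M$ terms and degree at most $\gamma(2N-1)$, and let it vanish at $x_0,\ldots,x_{K-1}$. The sum $f$ in (5.2) is nonzero, and its frequencies satisfy $t_j\le\gamma\pi+\lambda\delta$. For large $M$ we may use Lemmas 2.3 and 3.1 with $\frac{1+\gamma}2$ in place of $\gamma$, with $p=l+6$, and with $\sigma=2$. The radius in Lemma 3.1 satisfies
$$R\le2M\,\kappa(\gamma\pi)+\mathcal O\big((M\log M)^{2/3}\big),$$
and $R\le1/\delta$ because $N\ge M^{4/3}$.

Since $\Phi$ is nondecreasing in $|\omega|$, the estimates (2.4) and (5.3) give
$$|F(w)|\le Cm^3\,\|f\|\,\mathrm e^{\Phi(\omega)+\pi(1-\varepsilon)|\eta|}\qquad(|w|\le R).$$
Let $\|f\|$ be attained at $\omega_*\in[0,L]$. By (5.4), there is a point $w_0$ within distance $1$ of $[0,\omega_*]$ with
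$$|F(w_0)|\ge c\,m^{-l}\,\|f\|\,\mathrm e^{\Phi(\omega_*)}\ge c\,m^{-l-2}\,\|f\|\,\mathrm e^{\Phi(\operatorname{Re}w_0)}.$$
The last step uses the Lipschitz bound for $\Phi$. Hence Lemma 3.1 applies to a multiple of $F$. Counting zeros as in the proof of Theorem 3.3, we conclude that $K-1<R$.

2. The lower bound $2M$ follows as before. For the other lower bound, take $n_0$ and $J$ from (4.3), and put $\ell:=\pi/(2N-1-n_0-\lambda)$. Let $P,Q,E$ be given by Lemma 4.1. Let $k_0$ be a large integer, fixed below, and consider the range
$$(k_0-\tfrac12)\,\delta\le\theta\le(J-\sqrt J)\,\ell.\tag{5.5}$$
By the asymptotic formula [15, Theorem 8.21.13], there are positive multiples $V_0(\theta)$ of $C_{n_0}^\lambda(\cos\theta)$ and $V_1(\theta)$ of $\sin\theta\,C_{n_0-1}^{\lambda+1}(\cos\theta)$ such that
$$V_0+\mathrm iV_1=(\sin\theta)^{-\lambda}\Big(\mathrm e^{\mathrm i(n_0+\lambda)\theta-\mathrm i\lambda\pi/2}+\mathcal O\Big(\frac1{n_0\theta}\Big)\Big)\qquad\Big(\frac1{n_0}\le\theta\le\frac\pi2\Big).$$
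In the range (5.5), the error is $\mathcal O(1/k_0)$.

We remove the phase $\lambda\pi/2$ by a product of the kind introduced by Newman [8]. Put
$$Z(\theta):=\prod_{i=0}^{i_0}\Big(1+\frac{\sin\theta}{2^i\delta}\Big)^{k_0},\qquad i_0:=\Big\lceil\log_2\frac M{1-\gamma}\Big\rceil,$$
and let $Z_0$ and $Z_1$ be the even and odd parts of $Z$. For large $M$ we have $1\le\delta^{-1}\sin\theta\le2^{i_0}$ in the range (5.5). One of the numbers $2^{-i}\delta^{-1}\sin\theta$ then lies in $[1,2]$, so $|Z(-\theta)|\le3^{-k_0}Z(\theta)$. Consequently the real functions $W_0,W_1$ defined by
$$W_0+\mathrm iW_1:=(V_0+\mathrm iV_1)\Big(Z_0\cos\frac{\lambda\pi}2+\mathrm i\,Z_1\sin\frac{\lambda\pi}2\Big)$$
satisfy
$$W_0+\mathrm iW_1=\tfrac12\,Z\,(\sin\theta)^{-\lambda}\,\big(\mathrm e^{\mathrm i(n_0+\lambda)\theta}+\mathcal O(1/k_0)\big),$$
with an implied constant independent of $k_0$.

3. Define
$$h(\cos\theta):=(PW_0+QW_1)\prod_{k=0}^{k_0-1}\big(\cos(k\delta)-\cos\theta\big).$$
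In the range (5.5), this is a positive multiple of
$$\sin((2N-1)\theta)+\mathcal O(1/k_0+M^{-1/2}).$$
Fix $k_0$ so that the error is smaller than $\sin(\pi\tau)$ for all large $M$. The product supplies the first $k_0$ nodes, and sign changes supply the following ones. Since (4.4) remains valid, $h$ vanishes at the first $M/(1-\gamma)-\mathcal O(M^{2/3})$ nodes of a grid (1.1).

It remains to count the terms of $h$. We have $h(\cos\theta)=A_0V_0+A_1V_1$ with an even trigonometric polynomial $A_0$ and an odd one $A_1$. Their orders are at most $J+2\sqrt J\log J+\mathcal O(\log M)$, which is less than $M$ for large $M$. The function $\sin\theta\,V_1$ is a linear combination of $C_{n_0-1}^\lambda(\cos\theta)$ and $C_{n_0+1}^\lambda(\cos\theta)$ (see [15, Section 4.7]). By the three-term recurrence, $h$ is therefore a combination of the $2M-1$ polynomials $C_n^\lambda$ with $|n-n_0|<M$. ■

The upper bound applies in particular to the undisturbed grid. For fixed $\gamma$, large $M$, and $N\ge M^{4/3}$, its first $(\max\{2,\frac1{1-\gamma}\}+o(1))M$ nodes determine every $M$-sparse Legendre expansion of degree at most $\gamma(2N-1)$.

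## 6 Examples

**Example 6.1** Table 6.1 lists the asymptotic number of samples per term in the Chebyshev-1 basis. □

| $\gamma$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ | $9/10$ |
|---|---|---|---|---|---|
| exact grid [13] | 2 | 2 | 2 | 2 | 2 |
| jittered grid, classical bound (1.3) | 3 | 4 | 6 | 8 | 20 |
| jittered grid, exact value (1.2) | 2 | 2 | 3 | 4 | 10 |

Table 6.1: Samples per term for degrees at most $\gamma(2N-1)$.

**Example 6.2** The restriction $\gamma<1$ is necessary. The $1$-sparse polynomials $T_{2N-1}$ and $T_{2N-2}$ agree at $\cos(\omega_k\delta)$ for
$$\omega_k=k+\frac k{4N-3}.$$
These nodes satisfy (1.1) as long as $k\le\tau(4N-3)$. In the full degree range, the number of jittered samples must therefore grow linearly with $N$, even for $M=1$. □

**Example 6.3** In [13, Example 5.4], the integer degrees are replaced by real numbers $\nu_j$, which gives the functions $\sum_{j=1}^Mc_j\cos(\nu_j\arccos x)$. Theorem 3.2 does not require integer degrees, and the polynomials of Section 4 belong to this larger class. Hence (1.2) holds unchanged for real degrees $0\le\nu_j\le\gamma(2N-1)$. No separation of the $\nu_j$ is needed. □
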